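# The price of not modelling the latency in mixture cure models: a threshold at $n\asymp p\log p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presmoothing estimates the cure probabilities of a mixture cure model by projecting a nonparametric estimator onto the logistic family. It protects against a wrong latency model, and this protection is expected to cost efficiency. We determine the order of the sample size $n$ at which a cost becomes unavoidable. We consider $p$ Gaussian covariates and independent censoring. The latency is regular in time and in the length of the covariate vector, but is an arbitrary measurable function of its direction. The benchmark is an oracle who knows the whole model up to a rotation of the covariates. For $n\le cp\log p$ we construct a 2-step estimator whose mean squared error is, uniformly over the model, at most $1+o(1)$ times that of the oracle with $n-o(n)$ observations. In this sense it is at least as accurate as maximum likelihood in a correctly specified logistic-Cox model. For $n\ge Kp\log p$, no estimator matches the oracle uniformly. The main tool is an inverse theorem for random rotations: a bounded function on the sphere that can be predicted from $O(p)$ bits of information about its orientation must correlate with a half-space.

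## 1. Introduction

Mixture cure models describe survival data in which part of the population never experiences the event. They have two components: the probability of being susceptible (incidence) and the distribution of the event time among the susceptibles (latency). The incidence is usually taken to be logistic and is often the object of interest. The latency is then a nuisance, but the standard method requires a model for it, typically a Cox model, and maximizes the joint likelihood [18, 24, 29].

Estimators that avoid a latency model were studied for a fixed number of covariates in [6, 20, 23]. Musta, Patilea and Van Keilegom [20] presmooth the cure probabilities and project them onto the logistic family, expecting to lose efficiency in return for robustness. In [21] they avoid multivariate smoothing by working along one estimated index. Their simulations show something unexpected. When the sample is not large, the resulting 2-step estimator is less sensitive to the latency model than maximum likelihood, and it is usually more accurate even when the Cox model is correct. Their theory, in which $p$ is fixed, does not account for this. Two questions arise. For which sample sizes can the latency model be dropped at no cost? And can smoothing along a few indices be enough when the latency has no index structure?

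We answer both questions for Gaussian covariates and independent censoring. Up to $n\asymp p\log p$, one presmoothing estimator matches an oracle who is told the true latency, the true incidence and the censoring law, and lacks only the orientation of the covariate space. This holds for every latency in the class, with asymptotic constant one. Beyond that order of sample size it is impossible. The positive result does not follow from a bound on metric entropy, because the class of latencies is not totally bounded.

Exact optimal risks for $p$ proportional to $n$ are known for single-index and multi-index models with a known link [2, 3, 32]. Maximum likelihood and the best convex loss for binary regression are analysed in [28, 30]. Inference with an unknown link is treated in [5, 27] for a single index. For wide neural networks with random weights, a reduction to a single-index model was proposed in [9] and proved in certain regimes in [7]. All these results assume a structural form for the dependence on the covariates, whereas ours does not. Our benchmark is in the tradition of Robbins' compound decision theory [25]. Its closest relatives are [22, 33], where a discrete distribution is estimated almost as well as by an oracle who knows it up to a permutation. We know of no earlier result of this kind for rotations.

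Section 2 introduces the model and the oracle, and Section 3 the estimator. Section 4 contains the results, their consequences for the logistic-Cox model and their limitations. The proofs are in the Appendix.

## 2. The semiparametric mixture cure model

We rescale time so that the cure threshold, assumed known, equals one. Thus $T\in(0,1]\cup\{\infty\}$, and $T=\infty$ means cure. We observe $n$ independent copies of $(X,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. For $\theta=(\alpha,\gamma)\in\mathbb R\times\mathbb R^p$ let
$$
\pi_\theta(x)=1-\phi(\alpha+\gamma^\top x),\qquad \phi(y)=e^y/(1+e^y).
$$
Given $X=x$ and $T<\infty$, the event time has a density $f_u(t|x)$ on $(0,1)$ and possibly an atom at $1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^p$ and $\sigma$ its uniform distribution. Fix $L\ge2$. The model $\mathcal P$ consists of all laws that satisfy the following conditions.

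* **(C1)** $X\sim N(0,I_p)$ and $\mathbb P(T=\infty|X=x)=\pi_{\theta_0}(x)$, with $|\alpha_0|\le L$ and $1/L\le|\gamma_0|\le L$.
* **(C2)** $C$ is independent of $(X,T)$, and $\mathbb P(C>1)\ge1/L$.
* **(C3)** For $0<t<1$, we have $f_u(t|x)\le Lt^{-L}$ and $\mathbb P(T\le t)\le Lt^{1/L}$.
* **(C4)** For $\omega\in\mathbb S$, $r,r'>0$ and $0<t\le t'<1$,
$$|f_u(t|r\omega)-f_u(t'|r'\omega)|\le Lt^{-L}\,(|t-t'|+|r-r'|).$$

No continuity, sparsity or index structure is imposed on $\omega\mapsto f_u(t|r\omega)$, a function of $p-1$ variables. Condition (C4) concerns only the two variables that rotations leave unchanged. An unknown covariance matrix is treated in Theorem 2.

The risk of a possibly randomized estimator $\tilde\theta$ based on $n$ observations is the mean squared error of the cure probability at a new covariate $X$:
$$
\mathrm{MSE}_n(\tilde\theta,P)=\mathbb E_P\{\pi_{\tilde\theta}(X)-\pi_{\theta_0}(X)\}^2 .
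$$
For $R\in SO(p)$, let $P^R\in\mathcal P$ be the law of $(R^\top X,T,C)$ under $P$. The *oracle risk* is
$$
\mathrm{MSE}^*_n(P)=\inf_{\tilde\theta}\ \sup_{R\in SO(p)}\mathrm{MSE}_n(\tilde\theta,P^R),
$$
where $\tilde\theta$ may depend on $P$ in any way.

An estimator can be *symmetrized* by applying it to covariates rotated by an independent Haar matrix and then rotating the slope back. Its risk at $P$ becomes the Haar average of its original risks. Hence $\mathrm{MSE}^*_n(P)$ is also the Bayes risk for the Haar prior on $R$.

## 3. The 2-step estimation procedure

Let $\nu$ be the probability measure that gives mass $1/3$ to each of the points $1$ and $\infty$ and spreads mass $1/3$ uniformly over $(0,1)$. Conditional densities of $T$ are taken with respect to $\nu$. The following tuning constants have not been optimized:
$$
\kappa=10^{-6}L^{-3},\quad b=1/\lceil n^{10L^2\kappa}\rceil,\quad \varepsilon=b^{L+5},\quad\eta=\varepsilon^{250},\quad n'=n-\lceil n^{1-\kappa}\rceil .
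$$

**Cells.** Divide the time axis into the $1/b$ intervals of length $b$ in $(0,1)$ and the points $1$ and $\infty$. Divide the range of $r=|x|$ into the intervals of length $b$ in $[\sqrt p-1/b,\sqrt p+1/b]$ and one remaining set. This gives $J\le9b^{-3}$ product cells.

Put $M(t)=3L\{2/(ib)\}^L$ on the $i$th time interval and $M(1)=M(\infty)=3L2^L$, and let $\bar M=\max M$. Let $\mathcal K$ be the set of functions $a(t,r)$ that are constant on cells and satisfy
$$
b\le a(t,r)\le M(t),\qquad \int a(t,r)\,\nu(dt)=1 .
$$
It is a compact convex subset of $\mathbb R^J$. Write $\Pi$ for the Euclidean projection onto it. A map $q:\mathbb S\to\mathcal K$ defines a conditional density $q(t|x)=q(x/|x|)(t,|x|)$. Its survival function is denoted by $S_q(t|x)$.

**Sieve.** Let $N=\lceil J\bar M^2/\eta^2\rceil$. For large $n$ we have $N^3\le\sqrt n$. In the range of our positive results, also $N<p$ and $1/b<\sqrt p$.

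A half-space is a set $\{\omega\in\mathbb S:v^\top\omega>s\}$. Those with $v$ in the span of the first $N$ coordinates have VC dimension at most $N+1$. By [34, Theorem 2.6.4], they admit an $N^{-2}$-net in $L^1(\sigma)$ of log-cardinality $O(N\log N)$. Fix such a net containing the empty set. The sieve $\mathcal Q$ consists of all maps $q^{(N)}$ produced by
$$
q^{(0)}\equiv1,\qquad q^{(i)}=\Pi\big(q^{(i-1)}\pm\eta\,e_{j_i}1_{H_i}\big),\quad i=1,\dots,N, \tag{1}
$$
where $e_{j_i}$ is a coordinate vector of $\mathbb R^J$ and $H_i$ belongs to the net. The constant density $1$ belongs to $\mathcal Q$, and $\log|\mathcal Q|\le N^3\le\sqrt n$ for large $n$.

**Step 1 (presmoothing).** Draw $m$ uniformly from $\{n',\dots,n-1\}$. With $dR$ denoting Haar probability measure, set
$$
\hat\pi(x)=\frac{\sum_{q\in\mathcal Q}\int S_q(1|Rx)\,\mathcal L(q,R)\,dR}{\sum_{q\in\mathcal Q}\int\mathcal L(q,R)\,dR},
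\qquad
\mathcal L(q,R)=\prod_{i\le m}q(Y_i|RX_i)^{\Delta_i}S_q(Y_i|RX_i)^{1-\Delta_i}.
$$

**Step 2 (projection).** From a fixed dense sequence in $\mathbb R^{p+1}$, take the first $\theta$ that minimizes $\int(\pi_\theta-\hat\pi)^2\,dN(0,I_p)$ to within $1/n$. The estimator $\hat\theta_n$ is the symmetrized version of this rule.

Let $\mathbb Q$ be the law of $(X_i,T_i)_{i\le n}$ when $q$ is uniform on $\mathcal Q$, $R$ is Haar, and the pairs are then drawn independently with $X_i\sim N(0,I_p)$ and $T_i\sim q(\cdot|RX_i)$. After adding independent censoring, $\hat\pi$ is the predictive cure probability under $\mathbb Q$. The censoring law cancels from the posterior and need not be estimated.

**Unknown covariance.** Suppose that the covariates have been multiplied by an unknown invertible matrix, and that $p\le n'$. Put $A=(X_1,\dots,X_p)$ and $\xi_i=A^{-1}X_i$. The $\xi_i$ do not depend on the unknown matrix. Choose $\theta=(\alpha,\gamma)$ as in Step 2, now minimizing
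$$
\mathbb E_{\mathbb Q}\big[\{\pi_\theta(\xi_{m+1})-1\{T_{m+1}=\infty\}\}^2\,\big|\,(\xi_i,Y_i,\Delta_i)_{i\le m}\big]. \tag{2}
$$
This criterion is again free of the censoring law. Set $\hat\theta^\circ_n=(\alpha,A^{-\top}\gamma)$.

### 3.1. Rationale behind the approach

The sieve cannot approximate a general latency, and it does not need to. A rotation has about $p^2/2$ degrees of freedom, while the sample carries only $O(n)$ bits about it. The oracle can therefore use the true latency only after averaging it over a set of rotations of measure $e^{-O(n)}$.

We show that such averaging destroys every function that has no visible trend along any single index. Recursion (1) removes these trends one index at a time. Once none is left, the residual is noise for the oracle too. This is the sense in which the dimension reduction advocated in [21] loses nothing, provided that several indices are used.

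## 4. Asymptotic results

Throughout, $c,c_1,K,n_0$ are positive constants that depend only on $L$. The values of $c$ and $K$ may change from line to line.

**Theorem 1.** *If $n_0\le n\le c_1p\log n$, then for every $P\in\mathcal P$,*
$$
\mathrm{MSE}_n(\hat\theta_n,P)\le(1+Kn^{-\kappa/4})\,\mathrm{MSE}^*_{n'}(P).
$$

Since $n'/n\to1$, knowledge of the latency is worth at most a vanishing fraction of the sample. Call an estimator *equivariant* if replacing each $X_i$ by $BX_i$, with $B$ invertible, changes $(\tilde\alpha,\tilde\gamma)$ into $(\tilde\alpha,B^{-\top}\tilde\gamma)$.

**Theorem 2.** *Let $n_0\le n\le c_1p\log n$ and $p\le n'$. Let $P$ be obtained from a member of $\mathcal P$ by an invertible linear transformation of the covariates. Then, for every equivariant estimator $\tilde\theta$, even one that depends on $P$,*
$$
\mathrm{MSE}_n(\hat\theta^\circ_n,P)\le(1+Kn^{-\kappa/4})\,\mathrm{MSE}_{n'}(\tilde\theta,P).
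$$

The range of sample sizes in Theorem 1 is optimal up to a constant factor.

**Theorem 3.** *There are universal constants $c_2,K_2>0$ with the following property. If $n,p\ge3$ and $n\ge K_2\,p\log n$, then for every estimator $\tilde\theta$ there is a $P\in\mathcal P$ with*
$$
\mathrm{MSE}_n(\tilde\theta,P)\ge c_2\,p/n\qquad\text{and}\qquad \mathrm{MSE}^*_{\lceil n/2\rceil}(P)\le8/n^2 .
$$

Theorems 1 and 2 rest on two results of independent interest. For Borel functions on $\mathbb S$, write
$$
\langle g,u\rangle=\int gu\,d\sigma,\qquad u_R(\omega)=u(R\omega),\qquad \|u\|_{\mathcal H}=\sup_{H\text{ half-space}}\Big|\int_Hu\,d\sigma\Big| .
$$

**Theorem 4.** *There is a universal $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $p\ge\varepsilon^{-250}$. If $|u|\le1$, $|g|\le1$ and $\|u\|_{\mathcal H}\le\varepsilon^{250}$, then for a Haar rotation $R$,*
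$$
\mathbb P\big(|\langle g,u_R\rangle|>3\varepsilon\big)\le\varepsilon^p .
$$

The polynomial relation between $\|u\|_{\mathcal H}$ and $\varepsilon$ is what allows us to reach $n\asymp p\log p$. Let $\bar P$ be the law of $(X_i,T_i)_{i\le n}$ when $R$ is Haar and the sample is drawn from $P^R$.

**Theorem 5.** *If $n_0\le n\le c_1p\log n$, then $\sup_{P\in\mathcal P}\mathrm{KL}(\bar P\,\|\,\mathbb Q)\le Kn^{1-2\kappa}$.*

Consider now the logistic-Cox model with a Weibull baseline truncated at the cure threshold, the latency used in most simulations of [21]. Here
$$
f_u(t|x)=(\rho/t)\,ye^{-y},\qquad y=\mu t^\rho e^{\beta^\top x}.
$$
This density and its derivatives in $t$ and $r$ are $O(t^{-2})$ uniformly in $x$. Moreover, $\mathbb P(T\le t)\le\mu t^\rho e^{|\beta|^2/2}$ for $t<1$. Thus (C3) and (C4) hold with $L$ depending only on $\mu$, $\rho$ and $|\beta|$.

When all covariates enter both components, the maximum likelihood estimator and the estimator of [21] are equivariant, under any equivariant convention for nonexistence and ties. By Theorem 2, $\hat\theta_n^\circ$ is asymptotically at least as accurate as either of them applied to $n'$ observations. This remains true if their slopes are multiplied by the best possible constant. By Theorem 1, the single estimator $\hat\theta_n$ is, in the same sense, asymptotically minimax in every rotation-invariant submodel of $\mathcal P$ at once.

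These results have the following limitations.

* They describe what is statistically possible. Step 1 differs from the Beran smoother of [21], we have no efficient algorithm for it, and the exponent $\kappa$ is too small to give numerical guidance.
* The covariates are Gaussian, and (C2) excludes the index-dependent censoring allowed in [21].
* The oracle does not know which coordinates matter, so the comparison does not cover methods that exploit sparsity.
* Theorem 3 uses irregular latencies and concerns the benchmark of Theorem 1. It does not locate a threshold for the Cox submodel alone.

## Appendix A. Proofs

We use the following standard facts.

**(F1)** If $s$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^d$, then $\mathbb P(1-s^2\le y)\le y^{(d-1)/2}$. Indeed, the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law stochastically dominates the $\mathrm{Beta}(\frac{d-1}2,1)$ law.

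**(F2)** Let $\psi=\sum_l\psi_l$ be the expansion of $\psi\in L^2(\sigma)$ in spherical harmonics. The addition theorem and Laplace's integral formula give, for $x,y\in\mathbb S$,
$$
\mathbb E\,\psi(Rx)\psi(Ry)=\sum_l\|\psi_l\|_2^2\,G_l(x^\top y),\qquad G_l(s)=\mathbb E\big(s+\mathrm i\zeta\sqrt{1-s^2}\big)^l,
$$
where $\zeta$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{p-1}$. In particular, $|G_l(s)|\le\mathbb E\{1-(1-s^2)(1-\zeta^2)\}^{l/2}$.

**(F3)** (Brascamp–Lieb inequality on $SO(p)$ [4], extending [8].) Let $E_1,\dots,E_d$ be mutually orthogonal proper subspaces. If $\psi_j(R)\ge0$ depends only on the restriction of $R$ to $E_j$, then $\mathbb E\prod_j\psi_j\le\prod_j(\mathbb E\psi_j^2)^{1/2}$.

**(F4)** ([19, Theorem 5.17].) If $F$ is $\lambda$-Lipschitz on $SO(d)$ for the Frobenius norm, then $\mathbb P(|F-\mathbb EF|>y)\le2\exp\{-(d-2)y^2/(24\lambda^2)\}$.

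**(F5)** ([10].) For $\omega\sim\sigma$ and $d\le p-4$, the law of $\sqrt p\,(\omega_1,\dots,\omega_d)$ is within total variation distance $2(d+3)/(p-d-3)$ of $N(0,I_d)$.

### Proof of Theorem 4

In this proof all constants are universal and $\varepsilon$ is sufficiently small. Put
$$
r=\lceil\varepsilon^{-3}\rceil,\qquad l_0=\lceil\varepsilon^{-40}\rceil,\qquad k=2\lceil\varepsilon^{-84}\rceil .
$$

*Step 1: high degrees.* Let $\|v\|_2\le1$, and suppose that $v$ has no harmonics of degree below $l_0$. We show that
$$
\mathbb P(|\langle g,v_R\rangle|>\varepsilon)\le\varepsilon^p/4. \tag{3}
$$
For an $r$-dimensional subspace $E$, let $\mathcal A_E\psi$ be the average of $\psi$ over the unit sphere of $E$. Let $s$ be the inner product of two independent uniform points on that sphere.

First fix $E$ and let $R$ be random. By (F2), (F1) and $|g|\le1$,
$$
\mathbb E\{\mathcal A_E(gv_R)\}^2\le\mathbb E\{1-(1-s^2)(1-\zeta^2)\}^{l_0/2}
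\le\varepsilon^{16(r-1)}+2^{-(p-2)/2}+e^{-\varepsilon^{-8}/4}.
$$
The three terms correspond to the event $1-s^2\le\varepsilon^{32}$, the event $1-\zeta^2\le1/2$, and the complement of their union. The first term dominates, so
$$
\mathbb P\big(|\mathcal A_E(gv_R)|>\varepsilon/2\big)\le\varepsilon^{15r}.
$$
Take $d=\lfloor p/r\rfloor$ mutually orthogonal subspaces $E_j$ of dimension $r$. Let $\mathcal E$ be the event that $|\mathcal A_{E_j}(gv_R)|>\varepsilon/2$ for at least $d/2$ values of $j$. By (F3) and a union bound over subsets,
$$
\mathbb P(\mathcal E)\le2^d\varepsilon^{15rd/4}\le2^p\varepsilon^{15p/8}. \tag{4}
$$

Next fix $\psi\in L^2(\sigma)$ and let $E$ be uniformly distributed. (Sampling by random subspaces is studied in much greater depth in [15].) Then $\mathcal A_E\psi$ has mean $\int\psi\,d\sigma$, and by (F2) its variance is $\sum_{l\ge1}\|\psi_l\|_2^2\,\mathbb EG_l(s)$. We have $\mathbb EG_1(s)=0$, and $\mathbb E|G_l(s)|\le\mathbb E(s^2+\zeta^2)\le2/r$ for $l\ge2$. The variance is therefore at most $2\|\psi\|_2^2/r$.

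Fix $R$ with $|\langle g,v_R\rangle|>\varepsilon$, and rotate the family $(E_j)$ by a Haar matrix. By Chebyshev's inequality with $\psi=gv_R$, each $j$ satisfies $|\mathcal A_{E_j}(gv_R)|\le\varepsilon/2$ with probability at most $8/(r\varepsilon^2)\le1/4$. By Markov's inequality, $\mathcal E$ occurs with probability at least $1/2$. Fubini's theorem and (4) now bound the left side of (3) by $2^{p+1}\varepsilon^{15p/8}$, which proves (3).

*Step 2: directions of small influence.* We select directions through an influence matrix, a device used for Gaussian learning problems in [11]. Harmonics of degree $l$ can be identified with traceless symmetric $l$-tensors, isometrically and compatibly with rotations. Let $\Theta_l$ be the tensor of $u_l$, viewed as a $p\times p^{l-1}$ matrix, and put
$$
\Gamma=\sum_{1\le l<l_0}\Theta_l\Theta_l^\top .
$$
Then $\operatorname{tr}\Gamma\le1$. If $E$ is spanned by $k$ leading eigenvectors of $\Gamma$, the restriction of $\Gamma$ to $E^\perp$ has norm at most $1/k$.

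Let $V,V'$ be rotations that fix $E$ pointwise. Changing one tensor factor at a time gives $\|(u_l)_V-(u_l)_{V'}\|_2\le l\,\|(V-V')^\top\Theta_l\|_F$. Use the superscripts $<$ and $\ge$ for the parts of degree below $l_0$ and at least $l_0$. Summing squares over $l$,
$$
\|(u^<)_V-(u^<)_{V'}\|_2\le l_0k^{-1/2}\|V-V'\|_F .
$$
Let $\bar u$ be the average of $u_V$ over $V\in SO(E^\perp)$. This averaging is an orthogonal projection that preserves degrees. For fixed $R$, the function
$$
V\mapsto\big\langle g,\big((u-\bar u)^<\big)_{VR}\big\rangle
$$
has mean zero and is $l_0k^{-1/2}$-Lipschitz. When $R$ is Haar and independent of $V$, so is $VR$. Since $k\varepsilon^2/l_0^2\ge\varepsilon^{-2}$, (F4) gives
$$
\mathbb P\big(|\langle g,((u-\bar u)^<)_R\rangle|>\varepsilon\big)\le2e^{-(p-k-2)/(24\varepsilon^2)}\le\varepsilon^p/4 .
$$
Step 1 applies to $(u-\bar u)^\ge$. It remains to prove
$$
\mathbb P(\langle g,\bar u_R\rangle>\varepsilon)\le\varepsilon^p/4, \tag{5}
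$$
since the same bound for $-g$ then completes the proof.

Choose coordinates with $E=\mathbb R^k$. Then $\bar u(\omega)=h(\sqrt p\,\omega_1,\dots,\sqrt p\,\omega_k)$ for some $h:\mathbb R^k\to[-1,1]$. The functions $u$ and $\bar u$ have the same integral over any half-space with normal in $E$. By (F5), for $Z\sim N(0,I_k)$,
$$
\sup_{v,s}\big|\mathbb E\,h(Z)1\{v^\top Z>s\}\big|\le\varepsilon^{250}+Kk/p\le\delta,\qquad\delta:=\varepsilon^{160}. \tag{6}
$$

*Step 3: a Gaussian estimate.* Let $Z,Z'$ be jointly Gaussian standard vectors with $\mathbb EZ'Z^\top=Q$, where $\|Q\|_{\rm op}<1$. Put $D=1/\det(I-Q^\top Q)$. We claim that
$$
|\mathbb E\,h(Z)h(Z')|\le KD\,\delta^{1/8}. \tag{7}
$$
It is essential that $K$ does not depend on $k$.

Let $\hat h(v)=\mathbb E\,h(Z)e^{\mathrm iv^\top Z}$. For $a\ge0$ and $y\in\mathbb R$,
$$
e^{\mathrm iay}=1+\mathrm ia\int_0^\infty\big(e^{\mathrm ias}1\{y>s\}-e^{-\mathrm ias}1\{y<-s\}\big)\,ds .
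$$
Together with (6), this yields
$$
|\hat h(v)|\le\delta+2|v|\int_0^\infty\min(\delta,e^{-s^2/2})\,ds\le4(1+|v|)\sqrt\delta .
$$
Since also $|\hat h|\le1$, we obtain $|\hat h(v)|\le2(1+|v|)^{1/2}\delta^{1/4}$.

For $w=w'+\mathrm iw''\in\mathbb C^k$, consider the Bargmann transform $\mathcal Bh(w)=\mathbb E\,h(Z)e^{w^\top Z-w^\top w/2}$. With $W=\exp(w'^\top Z-|w'|^2)$, we have $\mathbb EW^2=1$ and
$$
|\mathcal Bh(w)|=e^{|w|^2/2}\,\big|\mathbb E\,h(Z)We^{\mathrm iw''^\top Z}\big| .
$$
Replacing $W$ by $\min(W,\lambda^2/W)$ changes the last expectation by at most $\mathbb EW1\{W>\lambda\}\le1/\lambda$. If $\tau$ is standard Cauchy, then
$$
\min(W,\lambda^2/W)=\lambda e^{-|\log(W/\lambda)|}=\lambda\,\mathbb E_\tau(W/\lambda)^{\mathrm i\tau}.
$$
The modified expectation is therefore at most $\lambda\,\mathbb E_\tau|\hat h(w''+\tau w')|$ in modulus. Take $\lambda=\delta^{-1/8}$ and use $\mathbb E|\tau|^{1/2}<\infty$. This gives
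$$
|\mathcal Bh(w)|^2\le K\delta^{1/4}(1+|w|^2)\,e^{|w|^2}. \tag{8}
$$

Work in an eigenbasis of $Q^\top Q$, with eigenvalues $s_1,\dots,s_k$. Let $h_{\mathbf a}$, $\mathbf a\in\mathbb N_0^k$, be the coefficients of $h$ in the orthonormal Hermite basis. Two copies of $Z$ that are conditionally independent given $Z'$ have cross-covariance $Q^\top Q$. Hence
$$
\mathbb E\{\mathbb E[h(Z)|Z']\}^2=\sum_{\mathbf a}s^{\mathbf a}h_{\mathbf a}^2 .
$$
Also $\mathcal Bh(w)=\sum_{\mathbf a}h_{\mathbf a}w^{\mathbf a}/\sqrt{\mathbf a!}$. Let the $w_j$ be independent circular complex Gaussians with $\mathbb E|w_j|^2=s_j$. The monomials $w^{\mathbf a}$ are then orthogonal with $\mathbb E|w^{\mathbf a}|^2=\mathbf a!\,s^{\mathbf a}$, so the last display equals $\mathbb E|\mathcal Bh(w)|^2$. Since $|w_j|^2$ is exponential with mean $s_j$,
$$
\mathbb E(1+|w|^2)e^{|w|^2}=D\Big(1+\sum_j\frac{s_j}{1-s_j}\Big)\le D^2 .
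$$
Now (8) and the Cauchy–Schwarz inequality give (7).

*Step 4: proof of (5).* For a rotation $U$, let $Q$ be its upper left $k\times k$ block, and let $D(U)$ be the corresponding value of $D$. The product $\bar u\,\bar u_U$ depends on a projection of dimension at most $2k$. By (F5) and (7),
$$
\langle\bar u,\bar u_U\rangle\le K\varepsilon^{-16}\delta^{1/8}+Kk/p\le K\varepsilon^4\qquad\text{whenever }D(U)\le\varepsilon^{-16}. \tag{9}
$$
For Haar $U$, the variable $1/D(U)$ has Wilks' distribution. It is a product of independent variables $B_i\sim\mathrm{Beta}(a_i,k/2)$, $i\le k$, with $a_i=(p-k-i+1)/2\ge p/4$ [1, Section 8.4]. Since $k$ is even,
$$
\mathbb EB_i^{-p/8}=\prod_{0\le j<k/2}\frac{a_i+j}{a_i+j-p/8}\le2^{k/2}.
$$
As $k^2\le p$, Markov's inequality gives $\mathbb P(D(U)>\varepsilon^{-16})\le2^p\varepsilon^{2p}$.

Suppose that (5) fails. Let $R_1,R_2$ be independent Haar rotations conditioned on the event in (5). Then $U=R_2R_1^{-1}$ has Haar density at most $4\varepsilon^{-p}$. By (9),
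$$
\varepsilon^2\le\langle g,\mathbb E\bar u_{R_1}\rangle^2\le\|\mathbb E\bar u_{R_1}\|_2^2=\mathbb E\langle\bar u,\bar u_U\rangle\le K\varepsilon^4+4(2\varepsilon)^p .
$$
This is impossible for small $\varepsilon$. ∎

### Proof of Theorem 5

Let $f(t|x)$ be the true conditional density with respect to $\nu$. Both $f(t|x)$ and $M(t)$ are bounded by $M_0(t)=3L2^L\min(t,1)^{-L}$. By (C3), $\mathbb EM_0(T)^{1/(2L^2)}\le K$. Markov's inequality gives a constant $K_0$, depending only on $L$, such that
$$
\mathbb P\Big(\prod_{i\le n}M_0(T_i)>e^{K_0n}\Big)\le e^{-n}. \tag{10}
$$
Since $\log(1/\varepsilon)\ge c\log n$, we can choose $c_1\le1$ so small that $e^{K_0n}\le\varepsilon^{1-p}$. For large $n$ we also have $\varepsilon\le\varepsilon_0$ and $\varepsilon^{-250}\le N<p$.

*Step 1: discretizing time and radius.* For each direction $\omega$, average $f(t|r\omega)$ over each cell with respect to the product of $\nu$ and the law of $|X|$. Call the result $f^\circ$, and put $f^\flat=(1-b)f^\circ+b$. Then $f^\flat$ maps $\mathbb S$ into $\mathcal K$. For the upper bound, use (C3) except on the first time interval, where $f^\circ\le3/b$.

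Let $t_0$ be $b^{1/(2L)}$ rounded up to a multiple of $b$. We bound the distance between $f$ and $f^\circ$ in $L^1(\nu\otimes N(0,I_p))$.

* The remaining radial set contributes at most $Kb^2$, since $\mathbb E(|X|-\sqrt p)^2\le2$.
* The times $t\le t_0$ contribute at most $2\mathbb P(T\le t_0)\le Kb^{1/(2L^2)}$.
* On the other radial cells, the times in $(t_0,1)\cup\{\infty\}$ contribute at most $Kt_0^{-L}b\le K\sqrt b$, by (C1), (C3) and (C4).
* The atom at $1$ contributes no more than all other times together, since both densities integrate to one.

Thus $\|f-f^\flat\|_1\le Kb^{1/(2L^2)}$. For $t>t_0$ we have $f/f^\flat\le Kb^{-2}$, and therefore
$$
f\log(f/f^\flat)\le K\,|f-f^\flat|\log(1/b).
$$
The contribution of $t\le t_0$ to $\mathbb E\log(f/f^\flat)(T|X)$ is at most
$$
\mathbb E\big[1\{T\le t_0\}\log\{M_0(T)/b\}\big]\le K\,\mathbb P(T\le t_0)^{1/2}\log(1/b).
$$
It follows that
$$
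\mathbb E\log\frac{f(T|X)}{f^\flat(T|X)}\le Kb^{1/(4L^2)}\log(1/b)\le Kn^{-2\kappa}. \tag{11}
$$

*Step 2: removing one-dimensional trends.* This is the energy argument of weak regularity lemmas [12, 31]. Run (1) with unrestricted half-spaces. Whenever $|\int_H(f^\flat_j-q_j)\,d\sigma|>\eta$ for some cell $j$ and half-space $H$, take the corresponding step with the sign of this integral.

The projection $\Pi$ does not increase distances to points of $\mathcal K$. Hence each step lowers $\int|f^\flat-q|^2d\sigma$ by at least $\eta^2$. This quantity starts below $J\bar M^2$, so the process stops within $N$ steps. Pad it with empty half-spaces.

The normals used span at most $N$ dimensions. We may therefore replace each half-space by a nearest member of one rotated copy of the net. This changes $q$ only on a set of measure at most $1/N\le\eta/\bar M$. We obtain a rotation $q$ of an element of $\mathcal Q$ such that $\|f^\flat_j-q_j\|_{\mathcal H}\le2\eta$ for all $j$.

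Theorem 4 applies to $u=(f^\flat_j-q_j)/\bar M$. Let $\mu$ be a measure on $SO(p)$ with mass at most one and Haar density at most $\varepsilon^{1-p}$. Taking for $g$ the sign of $\int u_R\,\mu(dR)$, we get
$$
\Big\|\int(f^\flat_j-q_j)_R\,\mu(dR)\Big\|_{L^1(\sigma)}\le\bar M(3\varepsilon+\varepsilon^{1-p}\varepsilon^p)=4\bar M\varepsilon . \tag{12}
$$

*Step 3: replacing one factor at a time.* We use Lindeberg's method, in the spirit of [16]. For a conditional density $a$, let
$$
Z_a=\int\prod_{i\le n}a(T_i|RX_i)\,dR .
$$
This quantity does not change when $a$ or the sample is rotated. Expectations of functions of the $Z_a$ can thus be computed under $P^{\otimes n}$ in place of $\bar P$.

With respect to $(N(0,I_p)\otimes\nu)^{\otimes n}$, the law $\bar P$ has density $Z_f$. Since $1\in\mathcal Q$, the law $\mathbb Q$ has density at least $(1+Z_q)/(2|\mathcal Q|)$. Hence
$$
\mathrm{KL}(\bar P\|\mathbb Q)\le\log(2|\mathcal Q|)+\mathbb E\log\frac{Z_f}{Z_{f^\flat}}+\mathbb E\log\frac{1+Z_{f^\flat}}{1+Z_q}. \tag{13}
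$$
The first term is at most $1+\sqrt n$. The second is at most $Kn^{1-2\kappa}$, by joint convexity of the divergence and (11).

For the third, let $Z^{(i)}$ be the integral with $f^\flat$ in the first $i$ factors and $q$ in the others. Let $w_i(R)$ be the product of its factors other than the $i$th, and put
$$
\mu_i(dR)=\frac{w_i(R)\,dR}{1+\int w_i(R')\,dR'} .
$$
Since $q\ge b$, we have $1+Z^{(i-1)}\ge b(1+\int w_i\,dR)$. The inequality $\log y\le y-1$ gives
$$
\log\frac{1+Z^{(i)}}{1+Z^{(i-1)}}\le\frac1b\sum_{j\le J}\Big|\int(f^\flat_j-q_j)(RX_i/|X_i|)\,\mu_i(dR)\Big| .
$$
The direction $X_i/|X_i|$ is uniform and independent of $\mu_i$. By (10), the density of $\mu_i$ is at most $e^{K_0n}\le\varepsilon^{1-p}$ except with probability $e^{-n}$. By (12), the expectation of the right side is at most
$$
b^{-1}J\bar M(4\varepsilon+e^{-n})\le Kb .
$$
Summing over $i$ bounds the third term of (13) by $Knb\le Kn^{1-2\kappa}$. ∎

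### Proof of Theorem 1

*Step 1: an additive bound.* We pass from divergence to prediction through the chain rule, as in [35]. Add independent censoring with the true law to both $\bar P$ and $\mathbb Q$, and keep only $O_i=(X_i,Y_i,\Delta_i)$. This does not increase the divergence.

Let $d_m$ be the total variation distance between the two conditional laws of $O_{m+1}$ given $O_1,\dots,O_m$. The chain rule, Pinsker's inequality and Theorem 5 give
$$
\frac1{n-n'}\sum_{m=n'}^{n-1}\mathbb E_{\bar P}\,d_m\le\Big(\frac{Kn^{1-2\kappa}}{n-n'}\Big)^{1/2}\le Kn^{-\kappa/2}. \tag{14}
$$
Define
$$
\psi_\theta(O)=\pi_\theta(X)^2-2\pi_\theta(X)\,\frac{1\{Y>1\}}{\mathbb P(C>1)} .
$$
Then $|\psi_\theta|\le2L$. Since $\{Y>1\}=\{T=\infty,\ C>1\}$, the mean of $\psi_\theta$ under $P^R$ equals the squared error of $\pi_\theta$, minus a constant that depends on neither $\theta$ nor $R$. Its predictive mean under $\mathbb Q$ equals the criterion of Step 2 in Section 3, up to a term free of $\theta$.

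Let $\check\theta$ be our rule before symmetrization, and let $\tilde\theta$ be any estimator based on $O_1,\dots,O_{n'}$. Given $m$ and $O_1,\dots,O_m$, the mean of $\psi_{\check\theta}(O_{m+1})-\psi_{\tilde\theta}(O_{m+1})$ is at most $1/n$ under $\mathbb Q$. It is therefore at most $1/n+8Ld_m$ under $\bar P$.

By (14), the Haar-averaged risk of $\check\theta$ exceeds that of $\tilde\theta$ by at most $Kn^{-\kappa/2}$. Taking the infimum over $\tilde\theta$,
$$
\mathrm{MSE}_n(\hat\theta_n,P)\le\mathrm{MSE}^*_{n'}(P)+Kn^{-\kappa/2}. \tag{15}
$$

*Step 2: the oracle risk is not too small.* Gaussian integration by parts gives $\mathbb E\,X\phi(\alpha+\gamma^\top X)=\gamma\,\mathbb E\phi'(\alpha+\gamma^\top X)$. By Bessel's inequality,
$$
\mathbb E\{\pi_{(\alpha,\gamma)}(X)-\pi_{(\alpha,\gamma')}(X)\}^2\ge c\,|\gamma-\gamma'|^2\qquad\text{if }|\alpha|\le L,\ |\gamma|=|\gamma'|\le L. \tag{16}
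$$
Fix $\theta$ and $y>0$, and consider the rotations $R$ for which the squared error of $\pi_\theta$ under $P^R$ is at most $y^2$. By (16) and $|\gamma_0|\ge1/L$, the corresponding directions $R^\top\gamma_0/|\gamma_0|$ lie in one cap of radius $Ky$. By (F1), these rotations have measure at most $(Ky)^{p-1}$.

Give the oracle $n$ uncensored observations. Outside the event in (10), their likelihood is at most $e^{K_0n}$. Under the Haar prior, any estimator therefore has squared error at most $y^2$ with probability at most
$$
e^{-n}+e^{K_0n}(Ky)^{p-1}.
$$
This is below $1/2$ for $y=ce^{-2K_0n/p}$. Consequently
$$
\mathrm{MSE}^*_{n'}(P)\ge ce^{-4K_0n/p}\ge cn^{-\kappa/4}, \tag{17}
$$
provided that $c_1\le\kappa/(16K_0)$. Combine (15) and (17). ∎

### Proof of Theorem 2

The law of $(\xi_i,Y_i,\Delta_i)_{i\le n}$ is unaffected by invertible linear transformations of the covariates. So are the risks of $\hat\theta_n^\circ$ and $\tilde\theta$. We may therefore assume that $P\in\mathcal P$, and compute this law under $\bar P$.

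By data processing, (14) holds for the sequence $(\xi_i,Y_i,\Delta_i)$. By equivariance, the prediction of $\tilde\theta$ at $X_{m+1}$ equals the prediction at $\xi_{m+1}$ of the same rule applied to $(\xi_i,Y_i,\Delta_i)_{i\le n'}$. Criterion (2) is the predictive mean of $\psi_\theta(\xi_{m+1},Y_{m+1},\Delta_{m+1})$ under $\mathbb Q$, up to a term free of $\theta$. Step 1 of the previous proof thus gives
$$
\mathrm{MSE}_n(\hat\theta_n^\circ,P)\le\mathrm{MSE}_{n'}(\tilde\theta,P)+Kn^{-\kappa/2}.
$$
The risk of $\tilde\theta$ is the same at every $P^R$, so it is at least $\mathrm{MSE}^*_{n'}(P)$. Apply (17). ∎

### Proof of Theorem 3

All constants in this proof are universal. By taking $K_2$ large we may assume that $n$ is large. We hide a random code in the latency, in the manner of Robins and Ritov [26].

Let $\Psi$ be the distribution function of a coordinate of $\omega\sim\sigma$. Its density is at most $\sqrt p$. For $v\in\mathbb S$, put
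$$
I_v(x)=\lceil n^4\,\Psi(v^\top x/|x|)\rceil ,
$$
so that $I_v=I_v(X)$ is uniform on $\{1,\dots,n^4\}$. For $\gamma\in\mathbb S$ and $\chi\in\{-1,1\}^{n^4}$, define $P_{\gamma,\chi}$ by $C\equiv2$, $\theta_0=(0,\gamma)$ and
$$
f_u(t|x)=1+\chi_{I_\gamma(x)}\,(2t-1).
$$
This law belongs to $\mathcal P$. Its rotations are the laws $P_{\gamma',\chi}$, so its oracle risk depends only on $\chi$. Let $\chi$ consist of independent fair signs.

*Step 1: the oracle can decode.* Fix $\gamma$. Let $\mathcal V$ be an $n^{-6}$-net of $\mathbb S$ with $|\mathcal V|\le(3n^6)^p\le e^{7n/K_2}$. The oracle returns $(0,v)$, where $v\in\mathcal V$ maximizes the empirical mean of $\Delta(2Y-1)\chi_{I_v}$ over its $\lceil n/2\rceil$ observations. Given $\chi$, the population mean is
$$
\mu(v)=\tfrac13\,\mathbb E\big[\phi(\gamma^\top X)\,\chi_{I_\gamma}\chi_{I_v}\big],
$$
and $\mu(\gamma)=1/6$. If $|v-\gamma|\le n^{-6}$, then $\mathbb P(I_v\ne I_\gamma)\le2\sqrt p/n^2$, so $\mu(v)\ge1/6-2/n$.

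Now let $|v-\gamma|>1/n$. The cells that define $I_v$ are intervals of total length $2$, so at most $n^2$ of them are longer than $2/n^2$. Hence
$$
\mathbb P(I_v=I_\gamma)\le n^{-2}+\mathbb P\big(|(v-\gamma)^\top\omega|\le2n^{-2}\big)\le Kn^{-1/2}.
$$
Thus $\mathbb E_\chi\mu(v)\le Kn^{-1/2}$. Changing one sign changes $\mu(v)$ by at most $2n^{-4}$. By the bounded differences inequality, $\mathbb P_\chi(\mu(v)>1/12)\le e^{-cn^4}$.

By Hoeffding's inequality, each empirical mean is within $1/30$ of $\mu(v)$, except with probability $2e^{-cn}$. Take a union bound over $\mathcal V$. For $K_2$ large, the maximizer is within $1/n$ of $\gamma$, except with probability $e^{-cn}$ over $\chi$ and the data.

Since $\phi$ is $1/4$-Lipschitz, the risk averaged over $\chi$ is at most $n^{-2}$ for every $\gamma$. The oracle risk is a Bayes risk, so its mean over $\chi$ is also at most $n^{-2}$. By Markov's inequality,
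$$
\mathbb P_\chi\big(\mathrm{MSE}^*_{\lceil n/2\rceil}(P_{\gamma,\chi})>8n^{-2}\big)\le1/8. \tag{18}
$$

*Step 2: without the code, the event times carry no information.* Let $\gamma$ be uniform on a cap of geodesic radius $\varrho=\sqrt{p/n}$, independently of $\chi$. The values $I_\gamma(X_i)$ are distinct except with probability at most $n^{-2}$. When they are distinct, averaging over $\chi$ makes the finite event times independent and uniform. The joint law of $\gamma$ and the data is therefore within total variation distance $n^{-2}$ of the law with $f_u\equiv1$.

The latter is a logistic regression experiment. The divergence between the slopes $\gamma$ and $\gamma'$ is at most $|\gamma-\gamma'|^2/8$ per observation. Comparing with the centre of the cap, the mutual information between $\gamma$ and the data is at most $n\varrho^2/8=p/8$.

By (16), a fixed $\theta$ has squared error at most $y^2\varrho^2$ on a set of $\gamma$ of prior mass at most $(Ky)^{p-1}$. By Fano's inequality, the squared error of $\tilde\theta$ is at most $y^2\varrho^2$ with probability at most
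$$
\frac{p/8+\log2}{(p-1)\log\{1/(Ky)\}}\le\frac14,
$$
for a sufficiently small constant $y$.

In the original experiment, the squared error therefore exceeds $y^2p/n$ with probability at least $3/4-n^{-2}\ge5/8$. It follows that the pairs $(\gamma,\chi)$ for which this event has conditional probability at least $1/2$ have prior mass at least $1/4$. By (18), one of these pairs has oracle risk at most $8n^{-2}$. At that pair, the risk of $\tilde\theta$ is at least $y^2p/(2n)$. ∎
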